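# Exact Rank Thresholds for Spurious Local Minima in Symmetric Toeplitz Matrix Completion with Gaussian Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rank $R$ that has to be guessed when an $n\times n$ symmetric Toeplitz matrix is fitted to $m$ linear constraints by rank-constrained least squares. For real Gaussian constraints and fixed nonzero data there are two exact thresholds. The least rank of an exact fit equals $m$ with probability $1-O((m+\log n)/n)$. For $R\ge 2m-1$, almost surely every local minimizer is an exact fit. For each $R$ with $m\le R\le 2m-2$, a spurious local minimizer exists with probability tending to one, provided that $m\to\infty$ and $n\ge Cm\log^3m$. Over the complex numbers the two thresholds coincide for almost all data, and this also holds for every pattern of prescribed diagonals containing both parities. The reason is general: for any complex polynomial model with dense image, and for almost all data, every local minimizer of the least squares error is an exact fit.

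## 1 Introduction

Low rank Toeplitz matrices describe sums of few sinusoids, and they are fitted to incomplete data in spectral estimation and system identification. Let $T(x)$ be the symmetric Toeplitz matrix with first row $x\in\mathbb R^n$, and let $r(T(x))$ be its rank. For $B\in\mathbb R^{m\times n}$ and $d\in\mathbb R^m$, the completion problem with general linear constraints is

$$\min\ r(T(x))\qquad\text{s.t.}\quad Bx=d. \tag{1}$$

Yan, Guo and Xu [1] proved that its value is at most $2m$ when $B$ has full row rank. They observed the lower value $m$ in random experiments and left its explanation open. Their motivation was that nonconvex methods depend on a guess $R$ of the rank. The basic program of this kind is

$$\min\ \|Bx-d\|^2\qquad\text{s.t.}\quad r(T(x))\le R. \tag{2}$$

A good guess should make the value of (2) zero. It should also exclude *spurious* local minimizers, that is, local minimizers that are not global. This paper determines when each requirement is met. For a standard Gaussian matrix $B$ and a fixed $d\ne0$, we prove the following.

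- The value of (1) is exactly $m$ with probability at least $1-C(m+\log n)/n$ (Theorem 1).
- If $n\ge Cm\log^3m$ and $m\le R\le2m-2$, then (2) has a spurious local minimizer with probability tending to one as $m\to\infty$. If $R\ge2m-1$, it almost surely has none (Theorem 2).
- If $x$ may be complex, there is almost surely no spurious local minimizer for any $R\ge m$. For almost every complex $d$, the same holds whenever $B$ prescribes a set of diagonals containing both parities (Theorem 4).

The last statement comes from a theorem on arbitrary complex polynomial maps with dense image (Theorem 3).

Existing guarantees for Toeplitz and Hankel completion concern incoherent signals, recovered by convex programming [2] or by descent from a good initial point [3]. Critical points of structured low rank approximation are counted in [4]. The closest results to ours concern the Burer–Monteiro method for semidefinite programs. There a dimension count excludes spurious minimizers above the Barvinok–Pataki rank [5], while below that rank they can occur on a set of instances of positive measure [6]. Our argument for $R\ge2m-1$ is a count of the same type, and a related result for networks with $m$ units is in [7]. The difficulty here lies in the converse, since we show that spurious minimizers occur in *most* instances, up to the last possible rank.

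Similarly, the lower bound $m$ for (1) is a dimension count, but its attainment is not. Over the reals, general arguments lose a factor of two [8], and such a loss can occur on open sets of data [9]. Advantages of complex parameters were found in [10] for the existence of best approximations and in [11] for quadratic networks. The relation between open maps and local minimizers is studied in [12].

The proofs have three ingredients. First, an energy estimate of the kind used in Marstrand's projection theorem [13] gives an extremely accurate fit, and a bound on connected components makes it exact. Next, we plant a local minimizer and show that planting hardly changes the law of $B$, an idea familiar from random constraint satisfaction [14]. Finally, we examine nearest points in the image of a holomorphic map.

Section 2 collects the tools. Sections 3 and 4 establish the two real thresholds, Section 5 treats the complex problem, and Section 6 concludes.

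## 2 Preliminaries

This section fixes the notation and states the known results that we use.

**Notation.** Coordinates of $x$ are indexed by $0,\dots,n-1$, and $m\le n$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The letter $C$ denotes absolute constants that may change from line to line. A random variable $\xi$ is *subgaussian* if $\mathbb E\exp(\xi^2/C)\le2$. A sum of independent random signs whose coefficient vector has bounded norm is subgaussian. We put

$$v(t)=\sqrt{2/n}\,(\cos jt)_{j=0}^{n-1}.$$

Then $r(T(v(t)))\le2$, and this rank is one for $t=0,\pi$.

**Definition 1.** Let $\mathcal P_e$ be the space of polynomials of degree at most $e$. An element $h\in\mathcal P_e$ is *palindromic* if $z^eh(1/z)=h(z)$, and *antipalindromic* if $z^eh(1/z)=-h(z)$. A Toeplitz matrix with diagonals $x_j$, $|j|<n$, is identified with the functional $L$ on $\mathcal P_{2n-2}$ given by $L(z^{n-1+j})=x_j$.

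The following is the classical description of the secant varieties of the rational normal curve [15, Section 1.3]. It holds over $\mathbb R$ and $\mathbb C$.

**Lemma 1.** *Let $r<n$. A Toeplitz matrix has rank at most $r$ if and only if $L$ vanishes on $h\mathcal P_{2n-2-r}$ for some nonzero $h\in\mathcal P_r$. If the rank equals $r$, then $h$ is unique up to a scalar. The Toeplitz matrices of rank $r$ form a manifold whose tangent space at $L$ is the annihilator of $h^2\mathcal P_{2n-2-2r}$.*

Symmetric matrices are the fixed points of the involution $x_j\mapsto x_{-j}$. For them, uniqueness makes $h$ palindromic or antipalindromic. The symmetric Toeplitz matrices of rank $r$ form a manifold whose tangent space is the fixed part of the one in Lemma 1. Identify $g\in\mathbb R^n$ with the polynomial $z^{n-1}\sum_jg_j(z^j+z^{-j})/2$. The normal space of this manifold is then

$$\{h^2f:\ f\in\mathcal P_{2n-2-2r}\text{ palindromic}\}. \tag{3}$$

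This space has dimension $n-r$, so the manifold has dimension $r$.

We also need three standard estimates.

**Lemma 2.**

*(a) (Montgomery and Vaughan [16].) If the points $\theta_l$ are $\omega$-separated modulo $2\pi$ and $J$ is an interval of integers, then the off-diagonal part of the matrix $\big(\sum_{j\in J}e^{ij(\theta_l-\theta_{l'})}\big)_{l,l'}$ has norm at most $2\pi/\omega$.*

*(b) (Milnor [17].) A subset of $\mathbb R^N$ defined by weak polynomial inequalities whose degrees sum to $D$ has at most $(D+2)^N$ connected components.*

*(c) (Edelman [18].) A standard Gaussian matrix with $k$ columns and at least $k$ rows has least singular value below $\varepsilon$ with probability at most $C\varepsilon\sqrt k$.*

## 3 The Exact Rank of the Optimal Matrix under Gaussian Constraints

In this section and the next we work under the following assumption.

**Assumption 1.** The entries of $B$ are independent real standard Gaussian variables, and $d\ne0$ is fixed.

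Let $2\le m\le R<n$ and $k=\lfloor R/2\rfloor$. We look for solutions of the form

$$c_0v(0)+\sum_{l=1}^kc_lv(t_l), \tag{4}$$

where the first term is present only for odd $R$. Such a vector is feasible for (2).

We first remove the distinction between the parities. For even $R$, put $p=m$, $A=B$, $\bar d=d$ and $w=v$. For odd $R$, put $p=m-1$, and let $w(t)$ be the projection of $v(t)$ onto $v(0)^\perp$. In that case let $A$ and $\bar d$ be the projections of $B$ and $d$ onto $(Bv(0))^\perp\cong\mathbb R^p$. After minimization over $c_0$, the objective is in both cases

$$\Big\|A\sum_{l=1}^kc_lw(t_l)-\bar d\Big\|^2. \tag{5}$$

The restriction of $B$ to $v(0)^\perp$ is independent of $Bv(0)$. We may therefore regard $A$ in (5) as a standard Gaussian $p\times n$ matrix and, after scaling, $\bar d$ as a fixed unit vector.

Put

$$\omega=\frac{\pi}{2k+1},\qquad I_l=[(2l-1)\omega,\,2l\omega],\qquad\Lambda=n\omega.$$

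The sets $\{0\}$ and $\pm I_l$ are mutually $\omega$-separated on the circle. From now on $\Lambda$ exceeds a sufficiently large constant.

Let $w_a=n^{-a}w^{(a)}$. For $t_l,t_l'\in I_l$, let $V$ be the $n\times3k$ matrix with columns $w_a(t_l)$, $a=0,1,2$, and define $V'$ from the $t_l'$ in the same way. We measure the closeness of the two configurations by

$$\tau_l=n(t_l'-t_l),\qquad\bar\tau_l=\min(1,|\tau_l|),\qquad\kappa=\Lambda^{-2}+\frac1k\sum_l\min(1,\tau_l^{-2}).$$

**Lemma 3.** *(a) We have $V^TV'=D+E$, where $\|E\|\le C/\Lambda$ and $D$ is block diagonal, with $l$-th block of norm at most $C\min(1,|\tau_l|^{-1})$.*

*(b) For each $l$ with $|\tau_l|\ge1$, take the six vectors $w_a(t_l),w_a(t_l')$, $a\le2$. For each other $l$, take one of the two lists*

$$w_0(t_l'),\ \frac{w_0(t_l')-w_0(t_l)}{\tau_l}\qquad\text{or}\qquad w_0(t_l),\ w_1(t_l),\ \frac{w_1(t_l')-w_1(t_l)}{\tau_l},$$

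*read as limits when $\tau_l=0$. The Gram matrix of all the chosen vectors is $\succeq C^{-1}I$. In particular, $C^{-1}I\preceq V^TV\preceq CI$.*

*Proof.* (a) Choose two points $\theta_l,\theta_l'$ in each of the separated sets. Consider the off-diagonal part of $\big(\sum_{j\in J}e^{ij(\theta_l-\theta'_{l'})}\big)$. Its submatrix with rows in an index set $S$ and columns outside $S$ has norm at most $2\pi/\omega$, by Lemma 2(a). Averaging over a uniformly random $S$ bounds the whole off-diagonal part by $8\pi/\omega$. A diagonal entry is at most $\min(|J|,\pi/|\theta_l-\theta_l'|)$ in modulus.

On $0\le j<n$, each weight $(j/n)^a$ is an average of indicators of intervals, so the same bounds hold for weighted sums. Expanding the cosines proves (a) when $w=v$. It also shows that the inner products of $v(0)$ with the columns form a vector of norm at most $C/\Lambda$. Hence projection onto $v(0)^\perp$ changes only $E$.

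(b) It suffices to prove the assertion with $v$ in place of $w$ and with $v(0)$ added to the family. Put $\|x\|_*^2=\sum_{|j|<n}(1-|j|/n)x_{|j|}^2\le2\|x\|^2$. Then

$$\langle v(s),v(t)\rangle_*=K(s-t)+K(s+t),\qquad K(\theta)=\Big(\frac{\sin(n\theta/2)}{n\sin(\theta/2)}\Big)^2.$$

For $a\le4$ and $1/n\le|\theta|\le\pi$ we have $n^{-a}|K^{(a)}(\theta)|\le C(n\theta)^{-2}$. Every vector in group $l$ is an average of vectors $n^{-a}v^{(a)}(t)$ with $t\in I_l$ and $a\le2$. Thus the terms between different groups sum to $O(\Lambda^{-2})$ in each row of the Gram matrix, as do the terms from $K(s+t)$ within a group. Also $\|v(0)\|_*^2=2$.

The remaining terms within a group are Riemann sums for a Gram matrix in $L^2([-1,1],(1-|\xi|)d\xi)$. The functions are $(i\xi)^a$ and $(i\xi)^ae^{i\tau\xi}$, or the corresponding difference quotients. In each of the three cases they are linearly independent and depend continuously on $\tau$. Compactness gives a uniform lower bound for $|\tau|\le C_1$ and large $n$. If $C_1$ is large and $|\tau|>C_1$, the two triples are almost orthogonal by the decay of $K$. This proves the lower bound.

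Taking $t_l'=t_l$ in (a) and (b) gives the last assertion. ∎

Part (a) implies

$$\|V^TV'\|_F^2\le Ck\kappa,\qquad\|V^TV'\gamma\|^2\le Ck\kappa, \tag{6}$$

whenever $\gamma$ is the sum of a vector with entries $O(1)$ and a vector of norm $O(\sqrt k/\Lambda)$.

Now choose $t_l$ uniformly in $I_l$ and $c_l$ uniformly in $[-2,-1]\cup[1,2]$, all independently. Let $\sigma_l$ be the sign of $c_l$. Put

$$x=\sum_lc_lw(t_l),\qquad\hat x=x/\|x\|,\qquad\rho=\hat x\cdot\hat x',\qquad s=\sqrt{1-\rho^2},$$

where primes denote an independent copy. Lemma 3 gives $k/C\le\|x\|^2\le Ck$.

The $\tau_l$ are independent with densities at most $1/\Lambda$, so $\mathbb E\kappa\le C/\Lambda$. For a fixed $\kappa_0>0$ and large $\Lambda$,

$$\kappa>\kappa_0\ \text{ implies that }\ |\tau_l|\le(3/\kappa_0)^{1/2}\ \text{ for at least }\kappa_0k/3\text{ indices}. \tag{7}$$

**Lemma 4.** *We have $\rho^2\le C\kappa$ and $\sum_l\bar\tau_l^2\le Cks^2$. Given $t,t'$, the variable $\rho\sqrt{k/\kappa}$ is subgaussian, and*

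$$\mathbb P(s\le u\mid t,t')\le C^ku^{k-1}\prod_le^{-\bar\tau_l^2/u^2},\qquad0<u\le1. \tag{8}$$

*Proof.* By (6), $x\cdot x'$ is a sum of the signs $\sigma_l$ with a coefficient vector of squared norm at most $Ck\kappa$. This gives both assertions about $\rho$.

Let $\nu x'$ be the projection of $x$ onto the line through $x'$. Then $|\nu|\le C$, and Lemma 3(b) with the first list gives

$$\sum_l\big[(c_l-\nu c_l')^2+\bar\tau_l^2\big]\le C\|x-\nu x'\|^2\le Cks^2.$$

If $s\le u$, the left side is at most $Cku^2$ for some $\nu$ in a fixed grid of $C/u$ points. For each grid point, the indicator of this event is at most

$$e^{Ck}\prod_l\exp\big(-[(c_l-\nu c_l')^2+\bar\tau_l^2]/u^2\big).$$

Integration over each $c_l$ contributes a factor $Cu$, which proves (8). ∎

The next lemma shows that a sufficiently accurate solution is rarely present without an exact one. Let $Y$ be the set of all unit vectors of the form $\sum_{l\le k}c_lw(t_l)$, with arbitrary real $c_l,t_l$.

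**Lemma 5.** *Let $G$ be a standard Gaussian $q\times n$ matrix, where $q\le2k\le n$. The probability that $\|Gx\|_\infty\le\delta$ for some $x\in Y$, while $Gx\ne0$ for all $x\in Y$, is at most $n^{Ck}\delta$.*

*Proof.* Let $g_1,\dots,g_q$ be the rows of $G$. We replace the conditions $|g_j\cdot x|\le\delta$ by $g_j\cdot x=0$ one at a time, and bound the probability that solvability is lost at a given step.

Fix all rows except the current row $g$. The other conditions, together with $\|x\|=1$, are weak polynomial inequalities in the $2k$ variables $c_l$ and $\cos t_l\in[-1,1]$. Their degrees sum to at most $Cn^2$. By Lemma 2(b), their solution set in $Y$ has at most $n^{Ck}$ components.

If solvability is lost, then on some component $Z$ the function $g\cdot x$ has constant sign, and its modulus is at most $\delta$ somewhere. Suppose that the sign is positive. Then $g$ lies in the convex set

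$$\mathcal K=\{g:\ g\cdot x\ge0\text{ for all }x\in Z\}.$$

Every unit vector has a coordinate of modulus at least $n^{-1/2}$. Hence changing some coordinate of $g$ by $\pm2\sqrt n\,\delta$ moves $g$ out of $\mathcal K$. For each of these $2n$ shifts, convexity and Fubini's theorem bound the probability by $\sqrt n\,\delta$. Summing over shifts, signs, components and steps completes the proof. ∎

We can now determine the value of program (1).

**Theorem 1.** *Under Assumption 1, the value of (1) is almost surely at least $m$. With probability at least $1-C(m+\log n)/n$ it equals $m$ and is attained by a vector of the form (4).*

*Proof.* The vectors with $r(T(x))<m$ form a semialgebraic set of dimension at most $m-1$. For each nonzero $x$, the equation $Bx=d$ imposes $m$ independent conditions on $B$. Hence the matrices $B$ that admit such a solution form a null set.

For the upper bound, the case $m=1$ is solved by a multiple of $v(0)$. Let $R=m\ge2$, so that $p=2k$. We may assume that $\Lambda$ is large, since otherwise the assertion is empty. Let $G$ be the projection of $A$ onto $\bar d^\perp$, which has $q=2k-1$ rows. It suffices to find $x\in Y$ with $Gx=0$. Indeed, the remaining row of $A$ is independent of $G$ and almost surely does not annihilate $x$, so a multiple of $x$ makes (5) zero.

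Put $\varepsilon=n^{-C_1k}$ with a large constant $C_1$, and let

$$X=\mathbb E_x\exp\big(-\|G\hat x\|^2/2\varepsilon^2\big).$$

Gaussian integration gives $\mathbb EX=(1+\varepsilon^{-2})^{-q/2}$ and

$$\frac{\mathbb EX^2}{(\mathbb EX)^2}=\mathbb E\Big(1-\frac{\rho^2}{(1+\varepsilon^2)^2}\Big)^{-q/2}\le\mathbb E\max(s,\varepsilon)^{-q}. \tag{9}$$

Let $u_0$ be a small constant. If $s\le u\le u_0$, then some $|\tau_l|<1$ by Lemma 4. Integrating (8) over this event gives

$$\mathbb P(s\le u)\le C^ku^{k-1}\,k\,\frac{Cu}{\Lambda}\Big(\frac{Cu}{\Lambda}+e^{-1/u^2}\Big)^{k-1}\le\frac{C2^{-k}}{\Lambda}\,u^{q}.$$

The part of (9) with $s\le u_0$ is therefore at most

$$C2^{-k}\Lambda^{-1}\big(1+q\log(1/\varepsilon)\big)\le C(\log n)/n.$$

For $s>u_0$ we have $s^{-q}\le\exp(k\rho^2/u_0^2)$. By Lemma 4, the conditional expectation of this quantity is at most $1+C\kappa$ when $\kappa\le\kappa_0$, for a small constant $\kappa_0$. By (7), the pairs with $s>u_0$ and $\kappa>\kappa_0$ contribute at most

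$$u_0^{-2k}\,2^k(C/\Lambda)^{\lceil\kappa_0k/3\rceil}\le C/\Lambda.$$

Thus (9) is at most $1+C(m+\log n)/n$.

By Chebyshev's inequality, $X\ge\frac12\mathbb EX$ with the required probability. On this event some $\hat x\in Y$ satisfies

$$\|G\hat x\|^2\le2\varepsilon^2\log(2/\mathbb EX)\le\varepsilon.$$

Lemma 5 with $\delta=\sqrt\varepsilon$ gives an exact solution outside a further event of probability at most $1/n$. ∎

## 4 The Exact Rank at Which Spurious Local Minimizers Disappear

We now show that program (2) keeps local minimizers with nonzero residual long after its value has become zero. Until Theorem 2 we assume

$$m\le R\le2m-2,\qquad n\ge C_0m\log^3m,$$

where $C_0$ is a large constant. The first condition is equivalent to $p/2\le k\le p-1$. The symbol $o(1)$ refers to $m\to\infty$, uniformly in $n$ and $R$. Put

$$\ell=\log m,\qquad\lambda=m^{-1/4},\qquad\eta=m^{-20}.$$

The intended residual is $\lambda y$, where $y$ is uniform among the unit vectors with $y\cdot\bar d=\lambda$, independently of $t,c$. Let $P$ be the projection onto $y^\perp$ and $\theta=(t,c,y)$. We want $A\hat x\approx P\bar d$. We also want $\sigma_ly^TAw(t)$ to have a local maximum of height about zero near each $t_l$.

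To impose these conditions, consider the noisy observations

$$Z_1=V^TA^Ty+N_1\in\mathbb R^{3k},\qquad Z_2=PA\hat x+N_2\in y^\perp.$$

The noises are independent centered Gaussian vectors. The covariance $\Delta$ of $N_1$ is diagonal with blocks $\operatorname{diag}(\eta^2,\eta^2,\ell^{-2})$, and that of $N_2$ is $\eta^2I$. Given $\theta$, the vectors $Z_1$ and $Z_2$ are independent, with covariances $\Sigma=V^TV+\Delta$ and $(1+\eta^2)I$.

Let $\zeta\in\mathbb R^{3k}$ have blocks $(0,0,-\sigma_l)$. Let $\mathbb P_\theta$ be the law of $A$ conditioned on $Z_1=\zeta$ and $Z_2=P\bar d$. It is Gaussian with covariance $\preceq I$ and mean

$$\bar A=y\phi^T+\frac{P\bar d\,\hat x^T}{1+\eta^2},\qquad\phi=V\Sigma^{-1}\zeta.$$

In particular $\|\bar A\|_F^2\le Ck$.

**Lemma 6.** *The total variation distance between the mixture $\mathbb E_\theta\mathbb P_\theta$ and the standard Gaussian law is $o(1)$.*

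*Proof.* Let $L_\theta$ be the density of $\mathbb P_\theta$ with respect to the standard Gaussian law, and put $H=\mathbb E_A[L_\theta L_{\theta'}]$. By the Cauchy–Schwarz inequality, it suffices to prove $\mathbb EH\le1+o(1)$.

The number $H$ is the joint density of $Z=(Z_1,Z_2)$ and $Z'$ at their prescribed values, divided by the two marginal densities. Here $Z$ and $Z'$ have independent noises. Normalize each of them to have identity covariance, and write their joint covariance as

$$S=\begin{pmatrix}I&M\\M^T&I\end{pmatrix}.$$

The inequality $S^{-1}\succeq2I-S$ gives

$$H\le(\det S)^{-1/2}\exp\langle\bar A,\bar A'\rangle. \tag{10}$$

Put $\alpha=y\cdot y'$ and $\beta=\sqrt{1-\alpha^2}$. The diagonal blocks of $M$ are

$$M_1=\alpha\,\Sigma^{-1/2}V^TV'\Sigma'^{-1/2},\qquad M_2=\frac{\rho\,PP'}{1+\eta^2}.$$

We have $\operatorname{Cov}(Z_1,Z_2')=V^T\hat x'\,y^TP'$. So each off-diagonal block has rank at most one and, by (6), norm at most $C\sqrt\kappa$.

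*Typical pairs.* Fix a small constant $\beta_0$, to be specified below. We call a pair typical if $\beta\ge\beta_0$ and $\kappa\le\kappa_0$, where $\kappa_0$ is sufficiently small in terms of $\beta_0$.

Since $\|M_1\|\le|\alpha|$ and $\|M_2\|\le C\sqrt\kappa$, the norm of $M$ is bounded away from one for typical pairs. With constants that depend on $\beta_0$ in this step, it follows that

$$-\log\det S\le C\|M\|_F^2\le C(\alpha^2k\kappa+k\rho^2+\kappa).$$

Moreover,

$$\langle\bar A,\bar A'\rangle\le|\alpha\,\phi\cdot\phi'|+|\phi\cdot\hat x'|+|\phi'\cdot\hat x|+|\rho|.$$

By Lemma 3, $\Sigma'^{-1}$ is within $C/\Lambda$ of a bounded block diagonal matrix. Hence (6) applies to $\gamma=\Sigma'^{-1}\zeta'$. The vector $\phi$ is linear in the signs $\sigma_l$. Consequently, given $t,t'$, each of

$$\sqrt k\,\alpha,\qquad\rho\sqrt{k/\kappa},\qquad\frac{\phi\cdot\phi'}{\sqrt{k\kappa}},\qquad\frac{\phi\cdot\hat x'}{\sqrt\kappa},\qquad\frac{\phi'\cdot\hat x}{\sqrt\kappa}$$

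is subgaussian. For the first variable we use $\alpha=\lambda^2+(1-\lambda^2)\alpha_0$, where $\alpha_0$ is the inner product of two independent uniform unit vectors in $\mathbb R^{p-1}$.

Let $\Xi$ be one plus the sum of the squares of these five variables. For typical pairs, (10) gives $\log H\le C\sqrt\kappa\,\Xi$. For small $\kappa_0$, the inequalities of Hölder and Jensen bound the conditional expectation of $e^{C\sqrt\kappa\,\Xi}$ by $1+C\sqrt\kappa$. Typical pairs therefore contribute at most $1+C\Lambda^{-1/2}=1+o(1)$.

*A bound for all pairs.* The constants are again independent of $\beta_0$. Put $\bar s=\max(s,\eta)$ and $\bar\beta=\max(\beta,\eta)$.

Deleting the off-diagonal blocks of $M$ changes $S$ by a matrix of rank at most four. Because of the noise, the eigenvalues lie in $[\eta^2/C,2]$ both before and after this change. By interlacing,

$$H\le C^k\eta^{-4}\,\bar s^{-(p-1)}\big(\det\operatorname{Cov}(Z_1,Z_1')\big)^{-1/2}, \tag{11}$$

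where $\operatorname{Cov}(Z_1,Z_1')$ now denotes the full $6k\times6k$ covariance.

To estimate this determinant we may assume $\alpha\ge0$, by changing the sign of $Z_1'$. Let $\Gamma$ be the Gram matrix of $(V,V')$, and let $\Gamma_0=\operatorname{diag}(V^TV,V'^TV')$. Since $2\Gamma_0\succeq\Gamma$ and $\Gamma_0\succeq I/C$, the covariance satisfies

$$\alpha\Gamma+(1-\alpha)\Gamma_0+\operatorname{diag}(\Delta,\Delta)\ \succeq\ C^{-1}\big(\Gamma+\bar\beta^2I+\operatorname{diag}(\Delta,\Delta)\big).$$

For a nonnegative diagonal matrix $D$ and any index set $J$, expansion in principal minors gives $\det(\Gamma+D)\ge\det\Gamma_J\prod_{j\notin J}D_{jj}$. We choose $J$ group by group.

- If $|\tau_l|\ge1$, we include all six vectors.
- Otherwise we include $w_0(t_l)$ and $w_1(t_l)$, and we add $w_1(t_l')$ when $|\tau_l|\ge\bar\beta$.

Lemma 3(b) with the second list then gives

$$\big(\det\operatorname{Cov}(Z_1,Z_1')\big)^{-1/2}\le C^k\prod_{|\tau_l|<1}\frac{\ell^2}{\bar\beta\max(\bar\beta,|\tau_l|)}. \tag{12}$$

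*The remaining pairs.* Divide these pairs into the $O(\ell^2)$ classes $u/2<\bar s\le u$, $b/2<\bar\beta\le b$, where $u,b\in[\eta,1]$ are powers of two. The variable $\beta$ is independent of $t,c,t',c'$. Since $\beta\ge(1-\lambda^2)\sqrt{1-\alpha_0^2}$, we have $\mathbb P(\beta\le b)\le C^kb^{p-2}$.

Combining this with (8) and (11) produces the factor $b^{p-2}u^{k-p}$. As $0\le p-k\le k$,

$$b^{p-2}u^{k-p}\le\eta^{-2}\big(b\max(1,b/u)\big)^k.$$

By (12), the contribution of a class is thus at most $C^k\eta^{-6}\,\mathbb E\prod_l\psi(\tau_l)$, where

$$\psi(\tau)=\begin{cases}b\max(1,b/u)\,e^{-1/u^2},&|\tau|\ge1,\\[1mm]\ell^2\max(1,b/u)\,\dfrac{e^{-\tau^2/u^2}}{\max(b,|\tau|)},&|\tau|<1.\end{cases}$$

Any restriction on $t,t'$ may be kept inside this expectation. For $|\tau|\ge1$ we have $\psi\le b$. Considering $b\ge u$ and $b<u$ separately gives $\int_{-1}^1\psi\le C\ell^3$.

If $\beta<\beta_0$, then $b\le2\beta_0$, and the contribution is at most

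$$\eta^{-6}\big(C\beta_0+C\ell^3/\Lambda\big)^k.$$

We choose $\beta_0$ so that this is at most $\eta^{-6}2^{-k}$ for large $C_0$.

If $\kappa>\kappa_0$, we sum over the possible index sets in (7). The contribution is then at most

$$\eta^{-6}C^k\big(C\kappa_0^{-1/2}\ell^3/\Lambda\big)^{\kappa_0k/3},$$

which is also at most $\eta^{-6}2^{-k}$ for large $C_0$.

The remaining pairs therefore contribute $O(\ell^2\eta^{-6}2^{-k})=o(1)$ in total. ∎

**Lemma 7.** *Draw $\theta$, and then draw $A$ from $\mathbb P_\theta$. With probability $1-o(1)$, the function (5) has a local minimizer with nonzero amplitudes, distinct nodes in $(0,\pi)$, and residual norm $(1+o(1))\lambda$.*

*Proof.* Put $a_l(\tau)=\sigma_lAw(t_l+\tau/n)$, $f_l=y\cdot a_l$ and $b_l=|c_l|/\|x\|$. Each $b_l$ is of order $m^{-1/2}$, and $A\hat x=\sum_lb_la_l(0)$. We claim that the following hold with probability $1-o(1)$.

1. $|f_l(0)|,|f_l'(0)|\le m\eta$ and $f_l''(0)\le-1/2$ for all $l$.
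2. $\|A\hat x-P\bar d\|\le m^2\eta$.
3. $\|a_l^{(j)}(\tau)\|\le m$ for all $l$, all $j\le3$ and all $|\tau|\le1$.
4. $\|\sum_l\delta_la_l(0)\|\ge m^{-2}\|\delta\|$ for all $\delta\in\mathbb R^k$.

Under the conditioning, $V^TA^Ty=\zeta-N_1$, where $N_1$ is Gaussian with mean $\Delta\Sigma^{-1}\zeta$ and covariance $\preceq\Delta$. The entries of $\Sigma^{-1}\zeta$ are subgaussian in the signs, so all have modulus at most $\ell$ with probability $1-o(1)$. Gaussian tail bounds now give property 1.

The vector $PA\hat x$ has mean $P\bar d/(1+\eta^2)$ and covariance $\preceq\eta^2I$. Together with property 1, this gives property 2.

Since $\|w_a(t)\|\le\sqrt2$, each supremum in property 3 is a $\sqrt2$-Lipschitz function of $A$. It is at most $\|a_l^{(j)}(0)\|+\int_{-1}^1\|a_l^{(j+1)}\|$, whose mean is $O(\sqrt m)$. Gaussian concentration gives property 3.

For property 4, write $PA$ on the span of the $w(t_l)$ in an orthonormal basis beginning with $\hat x$. This is a $(p-1)\times k$ matrix, and $k\le p-1$. Its first column has norm at least $1/2$, and the other columns are standard Gaussian and independent of it. By rotation invariance, its singular values are distributed as those of a Gaussian matrix whose first column is rescaled to that norm. By Lemma 2(c), the least one is at least $m^{-3/2}/C$ with probability $1-o(1)$. Lemma 3 now gives property 4.

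Consider the box $\|\delta\|\le m^{-2}$, $\|\tau\|\le m^{-6}$ in $\mathbb R^k\times\mathbb R^k$, and put

$$D=\sum_l(b_l+\delta_l)a_l(\tau_l)-A\hat x,\qquad\Phi(\delta,\tau)=\|D+A\hat x-\bar d\|^2.$$

On the box $\|D\|\le Cm^{-1/2}$. Taylor's formula gives $f_l(\tau_l)\le2m\eta-\tau_l^2/8$, and hence

$$y\cdot D\le Cm^2\eta-\frac{\|\tau\|^2}{C\sqrt m}.$$

Since $\bar d-P\bar d=\lambda y$, property 2 yields

$$\Phi(\delta,\tau)-\Phi(0,0)\ \ge\ \|D\|^2-2\lambda\,y\cdot D-Cm^2\eta\ \ge\ \|D\|^2+\frac{\|\tau\|^2}{m}-Cm^2\eta.$$

The right side is positive when $\|\tau\|=m^{-6}$. It is also positive when $\|\delta\|=m^{-2}$, because then $\|D\|\ge m^{-4}-Cm^{-5}$ by properties 3 and 4.

Thus $\Phi$ attains its minimum over the box at an interior point. There the amplitudes are nonzero, the nodes are distinct, and the residual norm is $\lambda+O(m^{-1/2})$. ∎

These two lemmas lead to the main result.

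**Theorem 2.** *Suppose that Assumption 1 holds.*

*(a) Let $n\ge C_0m\log^3m$ and $m\le R\le2m-2$. With probability $1-o(1)$ as $m\to\infty$, uniformly in $n$ and $R$, program (2) has value zero and also has a local minimizer with*

$$\|Bx-d\|=(1+o(1))\,m^{-1/4}\|d\|.$$

*(b) For almost every $B$, every $R\ge2m-1$ and every right-hand side $d$, all local minimizers of (2) satisfy $Bx=d$.*

*Proof.* (a) The value is zero by Theorem 1. By Lemma 6, the conclusion of Lemma 7 also holds for a standard Gaussian $A$ with probability $1-o(1)$.

For odd $R$, complete this local minimizer by the optimal $c_0$. This coefficient is almost surely nonzero. Indeed, it is a nonconstant affine function of the Gaussian row of $B|_{v(0)^\perp}$ in the direction $Bv(0)$, and that row is independent of $A$. Also $\|\bar d\|=(1+o(1))\|d\|$ before scaling, with probability $1-o(1)$.

We obtain a local minimizer in the $R$ parameters of (4). Its Toeplitz matrix has rank exactly $R$ by the Vandermonde factorization. The parametrization is an immersion there, by Hermite interpolation in the variable $\cos t$. It is therefore a local chart of the $R$-dimensional manifold of matrices of rank $R$. Every nearby feasible point lies on this manifold, so we have a local minimizer of (2).

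(b) Let $x$ be a local minimizer of rank $r$, and put $g=B^T(Bx-d)$. We show that $g$ lies in a semialgebraic cone of dimension at most $n-m$ that does not depend on $B$ or $d$.

If $r=n$, then $g=0$. If $r\le R-2$, we may add any multiple of any $v(t)$ to $x$, so again $g=0$.

Otherwise $2m-2\le r<n$, and $g=h^2f$ as in (3). The polynomial $h$ lies in one of two linear spaces of dimension at most $\lfloor r/2\rfloor+1$. These products therefore form a cone of dimension at most $n-\lceil r/2\rceil$, which suffices when $r\ge2m-1$.

If $r=2m-2$, we may still add multiples of $v(0)$, so $h(1)f(1)=0$. For palindromic $h$, this lowers the dimension by one. For antipalindromic $h$, the space containing $h$ has dimension only $r/2$. In both cases the cone has dimension at most $n-m$.

Finally, if $Bx\ne d$, then $B^Ty$ lies in the cone for some unit vector $y$. The matrices $B$ with this property form a set of dimension at most $(m-1)+(n-m)+(mn-n)<mn$. ∎

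## 5 Coincidence of the Two Thresholds over the Complex Numbers

The gap between $m$ and $2m-1$ closes when $x$ is allowed to be complex. We first prove a statement that does not involve Toeplitz structure.

**Theorem 3.** *Let $X\subset\mathbb C^N$ be an irreducible algebraic variety, and let $F:X\to\mathbb C^m$ be a polynomial map with dense image. For almost every $d\in\mathbb C^m$, every local minimizer of $\|F(x)-d\|$ on $X$ satisfies $F(x)=d$.*

*Proof.* Local minimizers lift to a resolution of singularities, which is covered by finitely many affine open sets. We may therefore assume that $X$ is smooth.

Let $U$ range over a countable base of semialgebraic open subsets of $X$. Consider the set of $d$ for which $\|F-d\|$ attains a positive minimum on $U$. This set is semialgebraic, so it suffices to show that it has empty interior.

Suppose otherwise. By semialgebraic choice and generic smoothness [19], there is a smooth choice $x(d)\in U$ of minimizers on an open set $\mathcal D$. After shrinking $\mathcal D$, the map $\pi(d)=F(x(d))$ is a submersion onto a real submanifold $W\subset F(U)$.

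The nonzero vector $d-\pi(d)$ is normal to $W$, so $\dim_{\mathbb R}W<2m$. For $z\in W$, the fiber $\pi^{-1}(z)$ lies in the affine normal space at $z$ and has the same dimension. It is therefore open in that space.

Let $\gamma$ be a holomorphic curve in $U$ with

$$F(\gamma(\zeta))=z+\zeta^j\xi+O(\zeta^{j+1}),\qquad z\in W,\quad j\ge1.$$

For every $d\in\pi^{-1}(z)$, the point $z$ is a nearest point of $F(U)$ to $d$. Since $\zeta^j$ takes both signs, $\operatorname{Re}\langle\xi,d-z\rangle=0$. The vectors $d-z$ span the normal space, and so

$$\xi\in T_zW. \tag{13}$$

Taking $j=1$ shows that the image of the differential of $F$ at $x(d)$ lies in $T_{\pi(d)}W$. The chain rule gives the reverse inclusion. Thus these tangent spaces are complex subspaces.

Fix $d_0\in\mathcal D$, and let $Q$ be the orthogonal projection onto $T_{\pi(d_0)}W$. Then $QF$ is a holomorphic submersion near $x(d_0)$. In a suitable coordinate polydisc its fibers are parallel slices.

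For $d$ near $d_0$, the projection $Q$ is injective on $T_{\pi(d)}W$. Along a complex line through $x(d)$ inside its slice, a leading coefficient $\xi$ satisfies both $Q\xi=0$ and (13), so it must vanish. Hence $F$ is constant on that slice.

Since $Q\pi$ is a submersion, these slices fill an open subset of $X$, which $F$ maps into $W$. This is impossible, because a polynomial map with dense image is a submersion on a dense open set. ∎

Exceptional data can occur. For $F(x_1,x_2)=(x_1,x_1^2x_2)$ and $d=(0,1)$, the origin is a local minimizer with residual one.

Theorem 3 applies, for example, to complex matrix completion with an arbitrary pattern at its generic completion rank, and to complex tensor decomposition at the generic rank. For our problem it gives the following result.

**Theorem 4.** *Consider programs (1) and (2) with $x\in\mathbb C^n$, and let $m\ge2$.*

*(a) Suppose that $B$ has full row rank and that $Bv(0)$ and $Bv(\pi)$ are linearly independent. This holds whenever $B$ prescribes $m$ diagonals, among them an even and an odd one. For almost every $d\in\mathbb C^m$, the value of (1) is $m$, and for all $R\ge m$ every local minimizer of (2) satisfies $Bx=d$.*

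*(b) For almost every real $B$, the assertion about local minimizers holds for every $d\in\mathbb C^m$.*

*Proof.* The matrices of rank below $m$ form a variety of dimension below $m$, which gives the lower bound in (a). The case $R\ge n$ is a linear least squares problem, so let $m\le R<n$.

By Lemma 1, the feasible set is $X^+\cup X^-$. Here $X^\pm$ consists of the symmetric functionals that vanish on $h\mathcal P_{2n-2-R}$ for a nonzero palindromic, respectively antipalindromic, $h\in\mathcal P_R$. Points of rank $r<R$ are included by multiplying their polynomial by $(1+z)^{R-r}$.

As $h$ varies in either projective space, these annihilators form a vector bundle with an involution. Their symmetric parts therefore form a vector bundle too. Hence $X^+$ and $X^-$ are closed irreducible cones.

(a) For each sign, choose $a,b\in\{0,1\}$ and $k$ such that $(-1)^a=\pm1$ and $a+b+2k=R$. Consider the polynomials

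$$h=(z-1)^a(z+1)^b\prod_{l\le k}(z^2-2z\cos t_l+1).$$

They show that $X^\pm$ contains all vectors

$$a\,c_+v(0)+b\,c_-v(\pi)+\sum_{l\le k}c_lv(t_l)$$

with complex parameters.

Let $f(t)$ be the image of $Bv(t)$ modulo the span of $aBv(0)$ and $bBv(\pi)$. Its $m-a-b\le2k$ coordinates are linearly independent entire functions, so their Wronskian is nonzero at some $t_0$. The span of the vectors $f(t_l),f'(t_l)$ contains divided differences of all orders below $2k$. When distinct nodes $t_l$ tend to $t_0$, these converge to nonzero multiples of the derivatives of $f$ at $t_0$. The vectors therefore span the quotient space for suitable nodes.

It follows that $B(X^\pm)$ contains an open set, and hence a nonempty Zariski open set. For $R=m$, this gives the value of (1). Theorem 3, applied to $X^+$ and $X^-$, gives the assertion about local minimizers.

(b) For almost every real $B$, the cone $X^\pm\cap\ker B$ has dimension $\dim X^\pm-m$. By homogeneity and upper semicontinuity, no fiber of $B$ on $X^\pm$ has larger dimension. Remmert's theorem [20] states that a holomorphic map from a pure-dimensional variety to $\mathbb C^m$ is open if all its fibers have codimension $m$. For an open map, a nonzero residual can be decreased in every neighborhood. ∎

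## 6 Conclusion

For Gaussian constraints with $m\to\infty$ and $n\ge C_0m\log^3m$, the two numbers in the work of Yan, Guo and Xu correspond to two different transitions. Exact completions appear at rank $m$, while real spurious local minimizers disappear only at rank $2m-1$. Over the complex numbers both transitions take place at $m$.

The real results are not proved for sampled diagonals, and Theorem 1 gives no upper bound when $m$ is close to $n$. Our theorems describe local minimizers and do not bound the running time of an algorithm or the size of a basin of attraction. It remains open whether a real completion of rank exactly $m$ can be found in polynomial time for most instances.
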